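# Observation counts for tensor network identification of non-linear dynamical laws

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tensor networks store the governing equation of a system with $d$ variables in polynomially many parameters. We ask how many noiseless observations single out the true law within such a model. For the Fermi–Pasta–Ulam–Tsingou (FPUT) chain in the single tensor train model of Goeßmann et al., at its exact ranks, the minimum is $\frac32d^2+O(d)$. Every tree tensor network model containing this law needs more than $d^2/3$. We then consider all laws of bounded degree per variable in which each variable enters boundedly many monomials and each component has bounded tensor train ranks. Such a law is determined by $O(d^2+\Delta)$ generic observations among all tensor trains with at most $\Delta$ superfluous parameters, whereas dimension counting gives $O(d^3+\Delta)$. For the FPUT chain our bound is tight for all $\Delta\le d^3$. Finally, the rank-four selection tensor model identifies the FPUT chain from $\Theta(d)$ observations, but can amplify noise exponentially unless exponentially many are used. The results concern identifiability and make no claim about efficient algorithms.

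## I. Introduction

A law inferred from data can only be trusted if the data exclude its competitors. For linear dictionary methods [2], this is a question about the kernel of a matrix. Tensor network methods [1,3,4] reach larger systems by using non-linear hypothesis sets, and the question becomes harder.

Let a system with state $x\in\mathbb R^d$ obey $\dot x=f(x)$ or $\ddot x=f(x)$, where $f=[f_1\dots f_d]$. An observation is a state together with the whole vector $f(x)$. A set $X$ of states *determines* $f$ in a hypothesis set $\Theta\ni f$ if no other element of $\Theta$ agrees with $f$ on $X$.

**Problem 1 (Observation count).** *Given $f\in\Theta$, how many states are needed to determine $f$, when they are chosen optimally and when they are generic?*

Goeßmann et al. [1] represent local laws by a *selection tensor model* with $O(d)$ parameters, which requires knowledge of the interaction pattern. They also give a *single tensor train (TT) model* with $O(d^3)$ parameters, which does not. They recover the FPUT chain numerically in both models and leave recovery guarantees open.

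Known guarantees do not settle Problem 1. Restricted isometry results such as [5] use dense random measurements. For point evaluations, worst-case least squares bounds grow exponentially in $d$ [6,7], and Trunschke [7] improves them near the target. Algebraic arguments give uniqueness once the number of generic measurements exceeds the dimension of the model [8–10]. For the single TT model this means order $d^3$ observations.

One would like to divide this count by $d$, since each observation supplies $d$ numbers. Sontag [8, Sec. 6.9] points out that such a division fails in general and asks when it can be justified. The obstacle is present here: two hypotheses can differ in a single component, or by components with a common factor.

In this work we show that, for the FPUT chain and up to constants, the division is valid for the parameters the law needs and invalid for superfluous ones. With a budget of $\Delta\le d^3$ superfluous parameters, both versions of Problem 1 have answer $\Theta(d^2+\Delta)$. For $\Delta=0$ and optimal states we find the leading constant. The upper bound holds for a broad class of sparse laws, and the lower bound of order $d^2$ holds for every tree tensor network. These are statements about the hypothesis sets. A learner who imposes strict nearest-neighbour interactions needs only $O(1)$ observations.

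Section II introduces the models. Sections III and IV give lower and upper bounds, and Section V compares the two models of [1]. The proofs are in the appendices.

## II. Tensor network hypothesis sets

### A. Ranks and parameters

Let $V$ be the space of real univariate polynomials of degree less than $p$. A *law* is a row vector $g=[g_1\dots g_d]$ with $g_l\in V^{\otimes d}$. For $S\subset[d]=\{1,\dots,d\}$, let $U_S(g)$ be the span of all functions of $x_S$ obtained from the $g_l$ by fixing the other variables. Its dimension $\rho_S(g)$ is the separation rank, with the equation index on the side of the complement. These spaces are nested:
$$U_{S'\sqcup S''}(g)\subset U_{S'}(g)\otimes U_{S''}(g).$$

For $S=[k]$ with $1\le k<d$ we write $U_k$ and $\rho_k$. We set $U_0=\mathbb R$, $\rho_0=1$ and $\rho_d=d$. The single TT model writes $g$ as a product of $d$ matrices, the $k$th having entries in $V(x_k)$. Their minimal sizes are $\rho_{k-1}(g)\times\rho_k(g)$ [12], so the number of parameters is
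$$\operatorname{par}(g)=p\sum_{k=1}^d\rho_{k-1}(g)\rho_k(g).$$

**Definition 2 (Hypothesis sets).** *For a law $f$, an integer $s\ge0$ and a number $\Delta\ge0$, let*
$$\Theta_s=\{g:\rho_k(g)\le\rho_k(f)+s\text{ for all }k\},\qquad \Theta(\Delta)=\{g:\operatorname{par}(g)\le\operatorname{par}(f)+\Delta\}.$$
*A tree model consists of the laws represented by a fixed tree tensor network with fixed bond dimensions, one leg for each variable, and one leg for the equation index.*

Determining $f$ in $\Theta(0)\supset\Theta_0$ means that $f$ is the unique interpolant with the fewest parameters. This recovery principle requires no knowledge of the ranks.

A tree model equals $\{g:\rho_S(g)\le r_S\text{ for all }S\in\mathcal S\}$ [13]. Here $\mathcal S$ lists the sets of variables that the edges separate from the equation leg, and the $r_S$ are the bond dimensions.

### B. The FPUT law

For the FPUT law we take $p=4$, $d\ge4$ and $\beta\ne0$. Put $\varphi(t)=t+\beta t^3$, $x_0=x_{d+1}=0$ and $e_0=e_{d+1}=0$. Then
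$$f=\sum_{n=0}^d\varphi_nv_n,\qquad \varphi_n=\varphi(x_{n+1}-x_n),\qquad v_n=e_n-e_{n+1}.\tag{1}$$
We abbreviate $U_S=U_S(f)$ and $w_i=\beta(v_{i-1}-v_i)$.

**Observation 3 (Separation spaces of the FPUT law).**

1. *For $1\le k<d$, $U_k=\operatorname{span}\{\varphi_0,\dots,\varphi_{k-1}\}+V(x_k)$. This space is spanned by the functions $f_l(\,\cdot\,,t,0,\dots,0)$. In particular $\rho_1=4$, and $\rho_k=k+4$ for $2\le k<d$.*
2. *If $\emptyset\ne S\ne[d]$, then $1\in U_S$ and $\rho_S\ge|S|+1$.*
3. *For $i\in S$, the elements of $U_S$ of degree at most two in $x_i$ form a hyperplane $U_S^0$. There is $u\in U_S$ with $U_S(f-uw_i)\subset U_S^0$.*

The ranks in part 1 were computed in [1]. They give $\dim\Theta_0=(1+o(1))d^3$, so counting equations against unknowns suggests about $d^2$ observations.

## III. Lower bounds

The following bounds hold for all states, including designed states and states along trajectories.

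**Theorem 4 (Lower bounds for the FPUT law).** *Let $X\subset\mathbb R^d$ consist of $m$ states.*

1. *Let $0\le s\le d$ and $\ell=\lceil\log_4(s+1)\rceil$. If $X$ determines the FPUT law in $\Theta_s$, then*
$$m>\tfrac32(s+1)(d-\ell)^2.$$
2. *Every tree model containing the FPUT law has at least $(d^3-d)/3$ parameters. If $X$ determines the law in such a model, then $m>d^2/3$.*

We prove this in App. B by finding a large affine space of hypotheses that differ from $f$ in just one output direction.

Part 2 shows that no choice of tree or variable order improves the order $d^3$ of the parameter count in [1]. Part 1 shows that the count $d^2$ is too optimistic, and that spare ranks are expensive. One spare unit changes the number of parameters by a factor $1+O(1/d)$, yet asymptotically doubles the lower bound. The a priori rank bound $k+14$ supplied by [1, Thm. 5] multiplies it by about eleven.

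## IV. Recovery guarantees

### A. Optimally chosen states

At the exact ranks, the constant in Theorem 4 is attained.

**Theorem 5 (Optimal design).** *There is a set of at most $\frac32d^2+60d$ states in $[-1,1]^d$ that determines the FPUT law in $\Theta(0)$. Hence the minimal number of observations is $\frac32d^2+O(d)$, both for $\Theta_0$ and for $\Theta(0)$.*

The design in App. C starts from the nested interpolation sets of TT cross approximation [11]. A full cross would probe each core at several values of the remaining variables. We use only one value, which forces a triangular structure on every competitor. Then $O(d)$ further states remove the remaining freedom in all cores together.

### B. Generic states

We call $X$ *generic* if its $md$ coordinates are algebraically independent over the field generated by the coefficients of $f$. States with a joint probability density are almost surely generic.

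**Definition 6 (Sparse laws).** *A law $f$ is $D$-sparse if each variable occurs in at most $D$ of the distinct monomials appearing in $f_1,\dots,f_d$, and each $f_l$ has TT ranks at most $D$.*

The FPUT law is $6$-sparse. The one-dimensional interacting systems of [1] with polynomial dictionary and fixed range are $D$-sparse with $D$ independent of $d$, and so is the mean-field FPUT variant considered there. Laws on higher-dimensional lattices also qualify, in any order of the variables. Indeed, if each equation involves at most $n$ variables and each variable enters at most $n$ equations, then $D=np^n$ works.

**Theorem 7 (Recovery from generic states).** *There is a constant $C=C(p,D)$ such that, for every $D$-sparse law $f$ and every $\Delta\ge0$, any generic set of $m\ge C(d^2+\Delta)$ states determines $f$ in $\Theta(\Delta)$.*

The law need not be generic, and its competitors need not be sparse or close to it.

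The proof in App. D compares two counts. If a competitor agrees with $f$ on varieties of codimension at least $c$ through the observed states, then it needs at least $mc$ independent parameters. On the other hand, restricting a sparse law to a variety of codimension $c$ lowers its ranks by only $O(c)$. We show that reproducing this restriction leaves a competitor only $O(c(d^2+\Delta))$ independent parameters. The unknown $c$ cancels.

**Corollary 8 (Cost of superfluous parameters).** *For the FPUT law and $0\le\Delta\le d^3$, the number of states needed to determine $f$ in $\Theta(\Delta)$ has order $d^2+\Delta$. This holds for optimal states and for generic states.*

*Proof.* The upper bound is Theorem 7. For $s\le d$, raising every rank by $s$ adds at most $4ds(2d+6+s)\le18sd^2$ parameters. Apply Theorem 4 with $s=\lfloor\Delta/(18d^2)\rfloor$, noting that $\ell\le d/2$. ∎

## V. Comparison with the selection tensor model

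In the selection tensor model of [1], site $k$ has four cores of equal size. Three of them serve the equations $k-1$, $k$ and $k+1$, respectively. The fourth, *inactive* core serves all other equations. Since $f_k$ has separation rank four at cut $k$, the FPUT law requires all ranks to be at least four.

Let $\|g\|^2$ be the mean of $|g(x)|^2$ over $[-1,1]^d$, and let $\|g\|_X^2$ be its mean over $X$.

**Theorem 9 (Observation counts and noise).** *Let $f$ be the FPUT law.*

1. *In the rank-four selection tensor model, more than $3(d-2)$ states are necessary to determine $f$, and $256d+1$ generic states suffice.*
2. *For any $m$ states in $[-1,1]^d$, that model contains laws $g\ne f$ arbitrarily close to $f$ with*
$$\|g-f\|\ge m^{-1/2}(4/3)^{(d-2)/2}\,\|g-f\|_X.$$
3. *There is an absolute constant $C$ such that $m\ge Cd^2$ independent uniform states in $[-1,1]^d$ have the following property with probability at least $1-e^{-d}$. For every $M$ there is $\varepsilon>0$ such that all $g\in\Theta(0)$ with $\|g\|\le M$ and $\|g-f\|_X\le\varepsilon$ satisfy $\|g-f\|\le2\|g-f\|_X$.*

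The proof is in App. E. The threshold $\varepsilon$ depends on $f$, $X$ and $M$, and we do not quantify it.

Knowing the selection tensor thus saves a factor of order $d^2$ in parameters and of order $d$ in noiseless data. For very small noise the ranking of the two models reverses. The harm done by overestimated ranks is known [7]. In the selection tensor model it cannot be avoided, because the inactive cores must have the size of the active ones.

## VI. Conclusion and outlook

Identifying the FPUT chain by the most economical single tensor train takes $\frac32d^2+O(d)$ well-chosen observations. Generic observations lose at most a constant factor, and other trees gain at most a constant factor. Each spare unit of rank costs order $d^2$ further observations, which gives a quantitative reason for the rank adaptivity advocated in [1].

We have not determined the leading constant for generic states or for the best tree. It also remains open whether alternating algorithms succeed at these sample sizes, and how much noise $O(d^2)$ independent observations can tolerate.

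# Appendices

## Appendix A. Proof of Observation 3

*Part 1.* The inclusion "$\subset$" follows from (1). The vectors $v_0,\dots,v_{d-1}$ form a basis, in which $f$ has coordinates $\varphi_n-\varphi_d$. Set $x_{>k}=(t,0,\dots,0)$.

If $k\le d-2$, these coordinates include $\varphi_0,\dots,\varphi_{k-1}$ and $\varphi(t-x_k)$. If $k=d-1$, the same functions appear shifted by $\varphi(t)$, and varying $t$ in the first coordinate yields the constants. The translates of a cubic span $V$, which proves the spanning claims.

For $k\ge2$, the functions $\varphi_0,\dots,\varphi_{k-1},1,x_k,x_k^2,x_k^3$ are independent. Indeed, for $n\ge1$ only $\varphi_n$ contains $x_n^2x_{n+1}$, and $\varphi_0$ is a non-constant function of $x_1$.

*Parts 2 and 3.* The only monomial of $f$ divisible by $x_i^3$ is $x_i^3$ itself, with coefficient $w_i$. The $w_i$ are independent, being the rows of $\beta$ times the discrete Dirichlet Laplacian.

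Extracting the coefficient of $x_j^3$ for some $j\notin S$ shows that $1\in U_S$. The map $U_S\to\mathbb R^S$ that reads off the coefficients of $x_i^3$, $i\in S$, is onto and kills $1$. This proves part 2. For part 3, take any $u\in U_S$ in which $x_i^3$ has coefficient one. ∎

## Appendix B. Proof of Theorem 4

In each case we construct a linear space $G$ of scalar functions and an index $i$ such that $f+\gamma w_i$ is a hypothesis for every $\gamma\in G$. If $m<\dim G$, some non-zero $\gamma\in G$ vanishes on $X$, so $X$ does not determine $f$.

*Part 1.* Take $i=1$ and put $U_0^0=\mathbb R$. Let $Z\ni1$ be an $(s+1)$-dimensional subspace of $V^{\otimes\ell}$, in the last $\ell$ variables. Define
$$G=\bigoplus_{k=1}^{d-\ell}U_{k-1}^0\otimes\operatorname{span}\{x_k,x_k^2,x_k^3\}\otimes Z .$$
The sum is direct, because $x_k$ is the last of $x_1,\dots,x_{d-\ell}$ in every monomial of the $k$th summand. Since $\dim U_{k-1}^0\ge k$, we have $\dim G>\frac32(s+1)(d-\ell)^2$.

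Fix a cut $j$ and write $\gamma=\gamma'+\gamma''$, where $\gamma'$ collects the summands with $k\le j$. With $u\in U_j$ from Observation 3,
$$f+\gamma w_i=\big(f-uw_i+\gamma''w_i\big)+(u+\gamma')w_i.\tag{2}$$
By nestedness, the left factors of the first term lie in $U_j^0$. Its rank is therefore at most $\rho_j-1$.

If $j\le d-\ell$, the right factors of $u+\gamma'$ lie in $Z$. Otherwise they lie in a space of dimension $4^{d-j}\le4^{\ell-1}<s+1$. In both cases (2) has rank at most $\rho_j+s$.

*Part 2.* Refine $\mathcal S$ to a binary tree of subsets with root $[d]$ and singleton leaves. It suffices to preserve the bounds $\rho_S(f)$ on this tree. The bound at the root is automatic, since $\rho_{[d]}(f)=d$.

Follow a largest child at every step to obtain a path $[d]=S_0\supset\dots\supset S_h=\{i\}$. Put $S_t'=S_{t-1}\setminus S_t$ and $n_t=|S_t|$. Let $U_S^+$ consist of the elements of $U_S$ with zero constant term, and define
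$$G=\mathbb R\oplus\bigoplus_{t=1}^hU_{S_t}^0\otimes U_{S_t'}^+ .$$
Every monomial in the $t$th summand uses only variables of $S_{t-1}$, including at least one from $S_t'$. Hence the sum is direct. Observation 3 and $2n_t\ge n_{t-1}$ give
$$\dim G\ge1+\sum_tn_t(n_{t-1}-n_t)\ge1+\tfrac13\sum_t(n_{t-1}^2-n_t^2)>d^2/3 .$$

For $S=S_j$ with $j\ge1$, use (2), with $\gamma'$ collecting the constant and the summands with $t>j$. The first term has its $S$-factors in $U_S^0$. The second has rank at most one, because $u+\gamma'$ depends only on $x_S$. So the rank is at most $\rho_S$.

Any $S$ off the path lies in some $S_j'$. The summands with $t\le j$ have their $S$-factors in $U_S$ by nestedness. The others do not depend on $x_S$, and $1\in U_S$. Again the rank is at most $\rho_S$.

For the parameter count, root the original network at the equation leg. Consider a vertex joining at least two non-empty branches, with $a_1,a_2,\dots$ variables and $a$ variables in total. A variable leg counts as a branch of size one. By Observation 3, the number of entries of its tensor is at least
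$$a\prod_j(a_j+1)\ge a\sum_{j<j'}a_ja_{j'}\ge\tfrac13\Big(a^3-\sum_ja_j^3\Big).$$
The sum over these vertices telescopes to $(d^3-d)/3$. ∎

## Appendix C. Proof of Theorem 5

A finite set is *unisolvent* for a function space if evaluation on it is bijective. Let $T=\{0,\frac13,\frac23,1\}$, and let $I_0$ consist of the empty tuple. Since $U_k\subset U_{k-1}\otimes V$, we can successively choose sets $I_k\subset I_{k-1}\times T$ that are unisolvent for $U_k$, $1\le k<d$. The design is the union of three sets:

- $X_1=\bigcup_{k=0}^{d-1}I_k\times T\times\{0\}^{d-k-1}$.
- $X_2\subset[-1,1]^{d-1}\times\{0\}$ consists of $16(d+1)$ points on which evaluation is injective for each space $U_{k-1}\otimes V\otimes V$, $1\le k\le d-2$. Almost any choice works, since these spaces have dimension at most $16(d+1)$.
- $X_3=I_{d-2}\times T\times T$.

For $k\ge1$, the points of level $k$ in $X_1$ whose $T$-coordinate is zero already occur at level $k-1$. The total size is thus at most
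$$1+3\sum_{k=0}^{d-1}(k+4)+16(d+1)+16(d+2)\le\tfrac32d^2+60d .$$

Let $g\in\Theta(0)$ agree with $f$ on the design.

*The ranks agree.* By Observation 3 and interpolation in $t$, the functions $f_l(\,\cdot\,,t,0,\dots,0)$ with $t\in T$ span $U_k$. Their restrictions to $I_k$ therefore span $\mathbb R^{I_k}$. By agreement on $X_1$, the same is true for $g$, so $\rho_k(g)\ge\rho_k(f)$ for all $k$. The parameter bound forces equality. Consequently $I_k$ is also unisolvent for $U_k(g)$.

Let $J_k:U_k\to U_k(g)$ be the isomorphism that preserves values on $I_k$. We will show that $J_k$ is the identity for $k\le d-2$.

*The competitor is triangular.* Take $u=f_l(\,\cdot\,,0,\dots,0)\in U_k$. The function $g_l(\,\cdot\,,0,\dots,0)$ belongs to $U_k(g)\subset U_{k-1}(g)\otimes V$ and agrees with $u$ on all of $I_{k-1}\times T$. It thus equals both $J_ku$ and $(J_{k-1}\otimes\mathrm{id})u$. These functions $u$ span a space containing $\varphi_0,\dots,\varphi_{k-1}$, so
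$$J_k\varphi_n=(J_{k-1}\otimes\mathrm{id})\varphi_n\qquad(0\le n<k<d).\tag{3}$$
For $k\ge n+2$ the right side is $J_{k-1}\varphi_n$. Iterating gives
$$J_{d-1}\varphi_n=(J_n\otimes\mathrm{id})\varphi_n\qquad(n\le d-2).$$
Now $g(\,\cdot\,,0)=J_{d-1}f(\,\cdot\,,0)$ componentwise. Comparing coordinates in the basis $v_0,\dots,v_{d-1}$, we obtain
$$(J_n\otimes\mathrm{id})\varphi_n=\varphi_n\quad\text{on }X_2\qquad(n\le d-2).\tag{4}$$

*Induction.* The map $J_0$ is the identity. Suppose that $J_{k-1}$ is the identity, where $1\le k\le d-2$. For $n=k$, both sides of (4) lie in $U_{k-1}\otimes V\otimes V$. By the choice of $X_2$ they are equal as polynomials. Hence $J_k$ fixes $\varphi(t-x_k)$ for every $t$, and so it fixes $V(x_k)$ pointwise. By (3) it also fixes $\varphi_0,\dots,\varphi_{k-1}$. Thus $J_k$ is the identity.

It follows that all components of $g-f$ lie in $U_{d-2}\otimes V\otimes V$. They vanish on the unisolvent set $X_3$, so $g=f$. ∎

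## Appendix D. Proof of Theorem 7

We use two standard facts about a finitely generated field extension $K'/K$ in characteristic zero [14]. The derivations of $K'$ vanishing on $K$ form a $K'$-vector space of dimension $\operatorname{trdeg}(K'/K)$. Every derivation of $K$ extends to $K'$, with arbitrarily prescribed values on a transcendence basis. We let derivations act on polynomials coefficientwise.

Suppose that $g\in\Theta(\Delta)$ differs from $f$ and agrees with it on the generic set $X=\{x^1,\dots,x^m\}$. We will show that $m=O(d^2+\Delta)$, with constants depending only on $p$ and $D$. Note that $g\ne0$, since otherwise genericity would give $f=0$.

Write $r_k=\rho_k(g)$ and $\rho_k=\rho_k(f)\le Dd$. For $1\le k<d$, let the row vector $L_k$ be a basis of $U_k(g)$. Put $L_0=1$ and $L_d=g$. Then
$$L_k=\Phi_kA_k,\qquad \Phi_k=L_{k-1}\otimes(1,x_k,\dots,x_k^{p-1}),\qquad g=L_kR_k(x_{>k}).$$
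Here $A_k$ is a real $pr_{k-1}\times r_k$ matrix, $R_k$ is built from $A_{k+1},\dots,A_d$, and $R_d$ is the identity. For $k<d$ we successively choose $L_k$ so that some $r_k$ rows of $A_k$, the *pivot rows*, form the identity matrix.

Let $E_0$ be the field generated by the coefficients of $f$. Let $E_k$ be obtained from $E_{k-1}$ by adjoining the entries of $A_k$. Put
$$E=E_d,\qquad \tau_k=\operatorname{trdeg}(E_k/E_{k-1}),\qquad \tau=\sum_{k=1}^d\tau_k .$$

### A. Agreement requires parameters

This step is the usual dimension count [8–10] in the language of fields. Put $c_j=d-\operatorname{trdeg}(E(x^j)/E)$. We have $c_j\ge1$, since $x^j$ is a zero of $g-f$. Genericity gives
$$md\le\operatorname{trdeg}(E(X)/E_0)\le\tau+\sum_j(d-c_j).$$
Choose $z=x^j$ for which $c=c_j$ is smallest. Then
$$mc\le\tau.\tag{5}$$

### B. Sparse laws retain most of their rank

For $1\le k<d$ put $\bar\rho_k=\max(\rho_k-2D^2c,0)$. Set $\bar\rho_0=1$ and $\bar\rho_d=d$.

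**Lemma 10.** *Let $1\le k<d$, $a=z_{\le k}$ and $b=z_{>k}$.*

1. *At least $\bar\rho_k$ entries of $L_k(a)$ are linearly independent over $E(b)$.*
2. *There are images $b_1,\dots,b_D$ of $b$ under embeddings $E(b)\to\mathbb C$ fixing $E$ such that $[R_k(b_1)|\cdots|R_k(b_D)]$ has rank at least $\bar\rho_k$.*

*Proof.* Choose $D$ embeddings of $E(a,b)$ into $\mathbb C$ that fix $E(a)$. The first is the identity, and each later one sends a transcendence basis over $E(a)$ to new algebraically independent numbers. Let $b_1=b,b_2,\dots,b_D$ be the images of $b$, and put $B=E(b_1,\dots,b_D)$. Then $f(a,b_i)=g(a,b_i)$ for every $i$.

The transcendence degree over $E$ of the coordinates of $(b_1,\dots,b_D,a)$ falls short of their number by at most $Dc$. Select a transcendence basis from them greedily, taking the coordinates of $a$ last. Call a variable *bad* if one of its copies is omitted. There are at most $Dc$ bad variables.

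Write $f=\mu(x_{\le k})W(x_{>k})$, where the row $\mu$ lists the distinct left parts of the monomials of $f$. Call an entry of $\mu$, and the corresponding row of $W$, *bad* if it is the left part of a monomial of $f$ containing a bad variable. At most $D^2c$ entries are bad.

The values at $a$ of the other entries of $\mu$ are linearly independent over $B$. Hence the $B$-linear map $y\mapsto\mu(a)y$ has a kernel of dimension at most $D^2c$.

Now consider $\mathbf W=[W(b_1)|\cdots|W(b_D)]$. With indeterminates in place of the $b_i$, its rank would be $\rho_k$, because $D$ generic evaluations span the left factors of each $f_l$. The rows that are not bad involve only algebraically independent coordinates, so they keep their generic rank. Therefore $\operatorname{rank}\mathbf W\ge\rho_k-D^2c$.

It follows that the entries of
$$\mu(a)\mathbf W=L_k(a)\,[R_k(b_1)|\cdots|R_k(b_D)]$$
span a $B$-vector space of dimension at least $\bar\rho_k$. The matrix on the right has entries in $B\supset E(b)$, which gives both claims. ∎

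In particular $r_k\ge\bar\rho_k$. We put
$$\delta_k=r_{k-1}r_k-\bar\rho_{k-1}\bar\rho_k .$$
This number bounds both $(r_{k-1}-\bar\rho_{k-1})r_k$ and $r_{k-1}(r_k-\bar\rho_k)$ from above.

### C. Variations of the competitor at one state

Choose $d-c$ coordinates of $z$ that form a transcendence basis of $E(z)/E$, and let $I$ index the other $c$ coordinates. Extend any derivation $\partial$ of $E$ over $E_0$ to $E(z)$ by letting it vanish on this basis. Applying it to $g(z)-f(z)=0$ gives
$$(\partial g)(z)=-\sum_{i\in I}\partial(z_i)\,\frac{\partial(g-f)}{\partial x_i}(z).$$
All vectors $(\partial g)(z)$ therefore lie in one subspace $Y\subset\mathbb R^d$ of dimension at most $c$. Fix $Q\subset[d]$ with $|Q|\le c$ such that a vector of $Y$ vanishing on $Q$ is zero.

### D. Each core has few independent parameters

Call $k$ *exceptional* if $z_k$ is algebraic over $E(z_{>k})$. Exactly $c$ indices are exceptional. Let $\chi_k$ be $1$ for these indices and $0$ otherwise.

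**Lemma 11.** *For $1\le k\le d$,*
$$\tau_k\le pD\,\big(c\,r_{k-1}+2\delta_k+\chi_kD^2d^2\big).$$

*Proof.* Put $b=z_{>k}$ and $K=E(b)$, and consider the space of relations
$$\mathcal N=\{y\in K^{pr_{k-1}}:\Phi_k(z)y=0\}.$$
By Lemma 10, at least $\bar\rho_{k-1}$ entries of $L_{k-1}(z)$ are independent over $K(z_k)$. This is trivially true for $k=1$ as well. If $k$ is not exceptional, their products with $1,z_k,\dots,z_k^{p-1}$ are independent over $K$, so $\dim\mathcal N\le p(r_{k-1}-\bar\rho_{k-1})$. Otherwise we use $\dim\mathcal N\le pr_{k-1}$. In both cases,
$$r_k\dim\mathcal N\le p(\delta_k+\chi_kD^2d^2).\tag{6}$$

Let $\partial_1,\dots,\partial_{\tau_k}$ be a basis of the derivations of $E_k$ over $E_{k-1}$, and extend each to $E$. The matrices $\partial_\nu A_k$ are linearly independent over $E_k$, hence over $\mathbb C$. Thus
$$H(\lambda)=\sum_\nu\lambda_\nu\,\partial_\nu A_k$$
is an injective linear function of $\lambda\in\mathbb C^{\tau_k}$. For $k<d$ its pivot rows vanish.

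Since $\partial_\nu\Phi_k=0$, for $\lambda\in K^{\tau_k}$ we have
$$\sum_\nu\lambda_\nu(\partial_\nu g)(z)=\Phi_k(z)M(\lambda),\qquad M(\lambda)=H(\lambda)R_k(b)+A_k\sum_\nu\lambda_\nu(\partial_\nu R_k)(b).$$
The matrix $M(\lambda)$ has entries in $K$. Require its columns indexed by $Q$ to vanish, which imposes at most $cpr_{k-1}$ linear conditions over $K$. Then $\Phi_k(z)M(\lambda)$ is a vector of $Y$ vanishing on $Q$, so it is zero. Hence *every* column of $M(\lambda)$ lies in $\mathcal N$.

For $k<d$, let $\pi$ be the projection along the column space of $A_k$ onto the vectors with zero pivot entries. For $k=d$, let $\pi$ be the identity. In both cases $\pi M(\lambda)=H(\lambda)R_k(b)$. Under our conditions, this matrix has its columns in $\pi\mathcal N$ and its rows in the row space of $R_k(b)$. Consequently, the linear map $\lambda\mapsto H(\lambda)R_k(b)$ on $K^{\tau_k}$ has rank at most
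$$t=cpr_{k-1}+r_k\dim\mathcal N .$$

Rank is preserved by field embeddings and by extension of scalars. With the $b_i$ of Lemma 10, each map $\lambda\mapsto H(\lambda)R_k(b_i)$ on $\mathbb C^{\tau_k}$ therefore has rank at most $t$. On the common kernel of these $D$ maps, the rows of $H(\lambda)$ lie in the left kernel of $[R_k(b_1)|\cdots|R_k(b_D)]$. That left kernel has dimension at most $r_k-\bar\rho_k$. This also holds for $k=d$, where $R_d$ is the identity. Since $H$ is injective,
$$\tau_k\le Dt+pr_{k-1}(r_k-\bar\rho_k)\le Dt+p\delta_k .$$
Inserting (6) proves the lemma. ∎

### E. Summation

We have $\operatorname{par}(g)\le\operatorname{par}(f)+\Delta$, $\rho_k\le Dd$ and $0\le\rho_k-\bar\rho_k\le2D^2c$. Therefore
$$\sum_k\delta_k\le\Delta+\sum_k(\rho_{k-1}\rho_k-\bar\rho_{k-1}\bar\rho_k)\le\Delta+4D^3cd^2 .$$
Moreover $r_k\le pr_{k-1}$ for $1\le k<d$, so $\sum_{k=0}^{d-1}r_k^2\le1+\operatorname{par}(g)$. By Cauchy–Schwarz,
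$$\sum_{k=1}^dr_{k-1}\le\sqrt{d\,(1+pD^2d^3+\Delta)}=O(d^2+\Delta).$$
Finally, $\sum_k\chi_k=c$. Summing Lemma 11 gives $\tau=O(c(d^2+\Delta))$, and (5) yields $m=O(d^2+\Delta)$. ∎

## Appendix E. Proof of Theorem 9

We first show that the rank-four selection tensor model contains
$$f+e_1\prod_{k=3}^da_k(x_k)\qquad\text{for all }a_3,\dots,a_d\in V.\tag{7}$$
Choose the inactive cores to be $(1,0,0,0)$ at site $1$, $\operatorname{diag}(1,0,0,0)$ at site $2$, $\operatorname{diag}(1,a_k,0,0)$ at sites $3\le k<d$, and $(1,a_d,0,0)^{\mathsf T}$ at site $d$. An initial product of inactive cores that stops before site $d$ equals $(1,0,0,0)$.

Each equation has at most three active cores, which no other equation uses. Rank four suffices to represent any element of $V^{\otimes3}$. For $l\ge2$ we can therefore make the product up to the last active core equal to $(f_l,0,0,0)$, or to $f_l$ if that core is at site $d$. For $l=1$ we make it $(f_1,1,0,0)$. This gives (7).

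*Part 1.* Each $a_k$ can have three prescribed roots, so a non-zero product in (7) can vanish on any $3(d-2)$ states. Conversely, the model has at most $256d$ parameters. Applying the argument for (5) to the field they generate shows that a competitor on $m$ generic states forces $m\le256d$.

*Part 2.* For signs $\sigma_k\in\{\pm1\}$ put $q_\sigma=\prod_{k=3}^d\frac{\sqrt3}2(1+\sigma_kx_k)$. Then $\|q_\sigma\|=1$, and $q_\sigma\ge0$ on the cube. At every point, its average over $\sigma$ is $(3/4)^{(d-2)/2}$. Hence some $\sigma$ satisfies
$$\|q_\sigma\|_X\le m^{-1/2}\sum_jq_\sigma(x^j)\le\sqrt m\,(3/4)^{(d-2)/2}.$$
Take $g=f+tq_\sigma e_1$ with $t\ne0$ arbitrarily small.

*Part 3.* The laws with the same ranks as $f$ form an embedded manifold, whose tangent vectors are sums of one-core variations [12]. The $l$th component of a tangent vector at $f$ therefore lies in
$$P_l=\sum_{k=1}^dU_{k-1}\otimes V\otimes W_{k,l}.$$
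Here $W_{k,l}$ is the span of the right factors of $f_l$ at cut $k$, and $W_{d,l}=\mathbb R$. Since $\dim W_{k,l}\le4$, we have $\dim P_l\le16d(d+3)$. All elements of $P_l$ have total degree at most nine.

For polynomials of bounded degree, the $L^4$ and $L^2$ norms under the uniform probability measure on a convex body are equivalent, with a constant independent of the dimension [15]. Oliveira's theorem [16, Thm. 3.1] states the following. If $\|q\|_{L^4}^2\le\kappa\|q\|^2$ on an $n$-dimensional space, then with probability at least $1-\eta$ all its elements satisfy
$$\|q\|_X^2\ge\Big(1-C_0\kappa\sqrt{(n+2\ln(2/\eta))/m}\Big)\|q\|^2,$$
where $C_0$ is absolute. Apply this to each $P_l$ with $\eta=e^{-d}/d$. For $m\ge Cd^2$, with probability at least $1-e^{-d}$, every tangent vector $h$ satisfies $\|h\|_X^2\ge\frac12\|h\|^2$. Almost surely, $X$ also determines $f$ in $\Theta(0)$, by Theorem 7.

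Suppose that the claim fails on this event for some $M$. Then there is a bounded sequence $g_n\in\Theta(0)$ with $\|g_n-f\|_X\to0$ and $\|g_n-f\|>2\|g_n-f\|_X$. Ranks are lower semicontinuous, so $\Theta(0)$ is closed, and uniqueness gives $g_n\to f$.

For large $n$, the ranks of $g_n$ are at least those of $f$, and hence equal to them by the parameter bound. A subsequence of $(g_n-f)/\|g_n-f\|$ thus converges to a tangent vector $h$ with $\|h\|=1$ and $\|h\|_X\le\frac12$. This contradicts $\|h\|_X^2\ge\frac12$. ∎
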